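\documentclass[DIV=10]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\addtokomafont{disposition}{\rmfamily}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\og}{\overline{g}}
\newcommand{\ebar}{\overline{e}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{Convergence of Learned Spectral Regularizations by Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ill-posed linear inverse problem can be regularized by a spectral filter
that is trained to minimize the mean squared reconstruction error. Kabri,
Auras, Riccio, Bauermeister, Benning, Moeller and Burger proved that this
method converges as the noise vanishes, both for individual images and on
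average over the training distribution. Their proof computes the optimal
filter and estimates the resulting fractions. We give a proof that never
computes the filter. Both errors are bounded by one reweighted training
risk, and each term of this risk is bounded by comparing the learned
coefficient with zero and with exact inversion. The full theorem follows
from a single chain of inequalities. The same chain applies to learned
filters for the Radon transform.
\end{abstract}

\noindent\textbf{Keywords:} Inverse Problems, Spectral Regularization,
Supervised Learning, Computerized Tomography

\section{Introduction}\label{sec:intro}
In computerized tomography and many other imaging problems, an image $u$ has
to be estimated from indirect and noisy data
\begin{equation}\label{eq:model}
  f^\delta = Au+\nu .
\end{equation}
Let $A:X\to Y$ be a compact linear operator between real Hilbert spaces, with
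singular system $(\sigma_n,u_n,v_n)_{n\ge1}$. Thus $\sigma_n>0$, the $u_n$
are an orthonormal basis of $\mathcal N(A)^\perp$, the $v_n$ are orthonormal,
and $Au_n=\sigma_nv_n$. Since division by small singular values amplifies the
noise $\nu$, one reconstructs with
\begin{equation}\label{eq:filter}
  R(f^\delta;g)=\sum_n g_n\langle f^\delta,v_n\rangle u_n ,
\end{equation}
where real coefficients $g_n$ take the place of $1/\sigma_n$.

Kabri et al.\ \cite{kabri} choose $g$ by minimizing the expected squared
error over a distribution of images and noise. Their main theorem
\cite[Theorem~3]{kabri} says that the learned reconstructions converge as the
noise level $\delta$ tends to zero. It applies also to images that are much
rougher than typical training images, and it allows white noise.

In this work we prove that theorem from the minimality of the filter alone.
In each singular direction, the learned coefficient does at least as well as
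$g_n=0$, which discards the data, and as $g_n=1/\sigma_n$, which inverts
them. The first comparison gives a summable bound, and the second gives a
bound that vanishes with $\delta$. Because the comparisons hold in every
direction separately, they survive a reweighting of the directions, and this
carries them from the training distribution to an individual image.
Section~\ref{sec:spectral} contains the complete proof, and
Section~\ref{sec:radon} transfers it to filtered back-projection.

\section{Related Work}\label{sec:related}
The classical theory of the filters \eqref{eq:filter} is presented in
\cite{engl}. Learning them from examples goes back at least to Chung, Chung
and O'Leary \cite{chung}, see also \cite{bauermeister}. Alberti et al.\
\cite{alberti} learn more general Tikhonov regularizers. The model of
\cite{kabri} is developed further in \cite{burgerkabri,explainable} and is
reviewed in \cite{bednarski,nelsen}.

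The closest earlier arguments are the original proof and its streamlined
version by Burger and Kabri \cite[Theorem~1]{burgerkabri}, which is the
simplest one known to us. The latter treats individual images, assumes that
the training data have energy in every singular direction, and obtains
uniformity in the noise distribution. Both proofs solve for the optimal
filter and insert it into the bias--variance decomposition. They then make
four estimates, for the bias and the variance at small and at large indices.
For the averaged error, \cite{kabri} also derives a closed form of the
minimal risk \cite[Eq.~(7)]{kabri} and estimates it separately. We keep the
bias--variance decomposition at the start and the termwise passage to the
limit at the end. All the steps in between are replaced by the
inequalities \eqref{eq:chain} below.

The ideas we combine are familiar in other settings. Testing a minimizer
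against a competitor is standard in the analysis of Tikhonov regularization
\cite{engl}. Keeping or discarding each coefficient, whichever is better, is
the ideal diagonal projection of Donoho and Johnstone \cite{donoho}; see
\cite{cavalier} for such oracles in inverse problems. Our weights are a
second-moment analogue of the importance weights used under covariate shift
\cite{shimodaira}. Our contribution is the observation that these ideas prove
the whole theorem without any formula for the minimizer.

\section{Supervised Learning of Spectral Filters}\label{sec:spectral}
We first set up the learning problem of \cite{kabri} and then prove
convergence.

\subsection{The Learned Filter}\label{sec:setup}
The training images follow a distribution on $X$ that does not depend on
$\delta$ and satisfies $\E_u(\|u\|^2)<\infty$. The noise is independent of
the image and has mean zero. It enters only through the random variables
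$\langle\nu,v_n\rangle$, so it need not take values in $Y$. With
\[
  \Pi_n:=\E_u(\langle u,u_n\rangle^2),\qquad
  \Delta_n:=\E_\nu(\langle\nu,v_n\rangle^2),
\]
we have $\sum_n\Pi_n<\infty$. The noise level is defined in \cite{kabri} by
$\delta^2=\sup_n\Delta_n$, of which we use only $\Delta_n\le\delta^2$.

Let $u_0$ be the projection of $u$ onto $\mathcal N(A)$. The coefficient of
$u-R(f^\delta;g)$ along $u_n$ is
$(1-\sigma_ng_n)\langle u,u_n\rangle-g_n\langle\nu,v_n\rangle$. As the noise
is centered, Parseval's identity gives, for every fixed $u\in X$,
\begin{equation}\label{eq:fixed}
  \E_\nu(\|u-R(f^\delta;g)\|^2)=\|u_0\|^2+
  \sum_n\big[(1-\sigma_ng_n)^2\langle u,u_n\rangle^2+g_n^2\Delta_n\big].
\end{equation}
The norm is read as $+\infty$ when \eqref{eq:filter} diverges, so a finite
error includes the almost sure convergence of that series. Averaging over $u$
gives the training risk
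\begin{equation}\label{eq:risk}
  \E_u(\|u_0\|^2)+\sum_nL_n(g_n),\qquad
  L_n(t):=(1-\sigma_nt)^2\Pi_n+t^2\Delta_n .
\end{equation}
The learned filter $\og=\og(\delta)$ is any minimizer of \eqref{eq:risk}.
Since the risk is finite at $g=0$, this means that each $\og_n$ minimizes the
nonnegative quadratic $L_n$.

\subsection{Convergence in the Zero Noise Limit}\label{sec:convergence}
The two errors considered in \cite{kabri} are
\[
  e(u,\delta):=\E_\nu(\|u-R(f^\delta;\og)\|^2),\qquad
  \ebar(\delta):=\E_u(e(u,\delta))-\E_u(\|u_0\|^2)=\sum_nL_n(\og_n).
\]

\begin{theorem}[{\cite[Theorem~3]{kabri}}]\label{thm:main}
As $\delta\to0$, we have $\ebar(\delta)\to0$, and $e(u,\delta)\to0$ for every
$u\in\mathcal N(A)^\perp$ such that $\langle u,u_n\rangle=0$ whenever
$\Pi_n=0$.
\end{theorem}

\begin{proof}
Fix such a $u$ (for the first assertion, $u=0$ will do). By hypothesis there
are numbers $w_n\ge1$, independent of $\delta$, with
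$w_n\Pi_n=\Pi_n+\langle u,u_n\rangle^2$. Since
$\langle u,u_n\rangle^2\le w_n\Pi_n$ and $\Delta_n\le w_n\Delta_n$, the $n$th
summand in \eqref{eq:fixed} is at most $w_nL_n(g_n)$. Comparing
$L_n(\og_n)$ with $L_n(0)=\Pi_n$ and $L_n(1/\sigma_n)=\Delta_n/\sigma_n^2$,
we obtain
\begin{equation}\label{eq:chain}
  \max\{e(u,\delta),\ebar(\delta)\}
  \;\le\;\sum_nw_nL_n(\og_n)
  \;\le\;\sum_nw_n\min\Big\{\Pi_n,\frac{\delta^2}{\sigma_n^2}\Big\}.
\end{equation}
Each term on the right tends to zero with $\delta$ and is at most $w_n\Pi_n$.
As $\sum_nw_n\Pi_n=\sum_n\Pi_n+\|u\|^2<\infty$, the sum tends to zero by
dominated convergence.
\end{proof}

The last step is elementary: for every $N$ the sum is at most
$\delta^2\sum_{n\le N}w_n/\sigma_n^2+\sum_{n>N}w_n\Pi_n$, and one lets
$\delta\to0$ and then $N\to\infty$.

The following remarks are not needed for Theorem~\ref{thm:main}. They show
that the comparison also yields the statements that accompany the theorem in
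\cite{kabri,burgerkabri}, and that it loses little.

\begin{remark}[Multiple singular values]
In \cite[Remark~1]{kabri}, all directions with the same singular value share
one coefficient $g_n$. In this case, replace $\langle u,u_n\rangle^2$ and
$\langle\nu,v_n\rangle^2$ throughout by their sums over those directions.
Then \eqref{eq:fixed}, \eqref{eq:risk} and the proof hold as written.
\end{remark}

\begin{remark}[Uniformity in the noise]
The right-hand side of \eqref{eq:chain} involves the noise only through
$\delta$. Hence the convergence is uniform over all noise distributions of
level at most $\delta$, as in \cite[Theorem~1]{burgerkabri}. Suppose next
that the trained filter is applied to other centered noise with variances at
most $C\Delta_n$, for a fixed $C\ge1$. Then \eqref{eq:chain} holds with
$Cw_n$ in place of $w_n$, which covers \cite[Theorem~2]{burgerkabri}.
\end{remark}

\begin{remark}[Stability]
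Let $\delta>0$ and assume, as in \cite[Lemma~1]{kabri}, that
$\Pi_n+\Delta_n>0$ and $\Delta_n\ge c\delta^2\Pi_n$ for some $c>0$ and all
$n\ge n_0$. For these $n$ we have $\Delta_n>0$ and
\[
  \og_n^2\Delta_n\le L_n(\og_n)\le L_n(0)=\Pi_n\le\frac{\Delta_n}{c\delta^2}.
\]
So $\og$ is a bounded sequence, and $R(\cdot\,;\og):Y\to X$ is continuous.
\end{remark}

\begin{remark}[Sharpness]
Since $(1-s)^2+s^2\ge\frac12$ for $s=\sigma_nt$, every $t$ satisfies
$L_n(t)\ge\frac12\min\{\Pi_n,\Delta_n/\sigma_n^2\}$. For white noise, that
is, $\Delta_n=\delta^2$, the bound \eqref{eq:chain} with $u=0$ and $w_n=1$
therefore determines $\ebar(\delta)$ up to a factor of two.
\end{remark}

\section{Convergence of Learned Radon Filters}\label{sec:radon}
For the Radon transform $A$ on the whole plane, which is not compact,
\cite[Section~4]{kabri} derives an optimal back-projection filter but states
no separate convergence theorem. Our proof applies with integrals in place of
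sums.

Let $\mathcal F$ be the Fourier transform with kernel
$e^{-2\pi i x\cdot\xi}$, and put
$\hat u(r,\theta):=\mathcal Fu(r\cos\theta,r\sin\theta)$. By Plancherel's
theorem, $u\mapsto\hat u$ is unitary from complex $L^2(\bR^2)$ onto $L^2(m)$,
where $\diff m=|r|\diff r\diff\theta$ on $\bR\times[0,\pi)$. The central
slice theorem \cite{natterer} says that, for $u\in L^1\cap L^2$, the Fourier
transform of $Au$ in the offset variable is $\hat u$. We use this identity to
define the measurements of any $u\in L^2(\bR^2)$. The transformed data are
then $\hat u+\hat\nu$, and back-projection with the filter $\rho=|r|\psi$
returns the image $R(f^\delta;\rho)$ whose transform is
$\psi\,(\hat u+\hat\nu)$.

Assume again that the training distribution is fixed and
$\E_u(\|u\|^2)<\infty$, so that $\Pi:=\E_u(|\hat u|^2)$ lies in $L^1(m)$. Let
$\hat\nu$ be a jointly measurable centered random field, independent of $u$.
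In analogy with Section~\ref{sec:setup}, we require
$\Delta:=\E_\nu(|\hat\nu|^2)\le\delta^2$. In place of \eqref{eq:fixed} we
have
\begin{equation}\label{eq:radon}
  \E_\nu(\|u-R(f^\delta;\rho)\|^2)
  =\int\big(|1-\psi|^2|\hat u|^2+|\psi|^2\Delta\big)\diff m .
\end{equation}
The training risk is thus $\int L(\psi)\diff m$ with
$L(\psi):=|1-\psi|^2\Pi+|\psi|^2\Delta$. The learned filter is
$\overline\rho=|r|\overline\psi$, where $\overline\psi$ is measurable and
minimizes $L$ at almost every point.

\begin{proposition}
As $\delta\to0$, the training risk of $\overline\rho$ tends to zero. So does
the error \eqref{eq:radon} of $\overline\rho$, for every $u\in L^2(\bR^2)$
with $\hat u=0$ almost everywhere on $\{\Pi=0\}$.
\end{proposition}

\begin{proof}
Put $w:=1+|\hat u|^2/\Pi$ where $\Pi>0$ and $w:=1$ elsewhere, so that
$w\Pi=\Pi+|\hat u|^2$ almost everywhere. Since $L(0)=\Pi$ and $L(1)=\Delta$,
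both quantities are at most
\[
  \int w\,L(\overline\psi)\diff m\le\int w\min\{\Pi,\delta^2\}\diff m .
\]
The last integrand tends to zero almost everywhere and is dominated by
$w\Pi\in L^1(m)$.
\end{proof}

\section{Conclusions \& Outlook}\label{sec:conclusions}
A learned spectral filter converges because, in each direction, it is no
worse than discarding the data and no worse than inverting them. Its explicit
form plays no role. In particular, the proof of Theorem~\ref{thm:main} is
unchanged if each $g_n$ minimizes $L_n$ only over some set containing $0$ and
$1/\sigma_n$. The argument does rely on minimality in each direction and on
training with the exact risk. Filters whose coefficients share parameters,
and filters trained on finitely many samples, would need further arguments.

\end{document}
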